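# A Short Proof of Quadratic Convergence for the Screened Proximal Semismooth Newton Method for Polyhedral Projection

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Shen, Zhang and Yang solve the dual of the polyhedral projection problem by a proximal semismooth Newton method with duality-gap screening. Their main theorem gives local quadratic convergence when the subproblems are solved exactly and all generalized Hessians at a dual solution are positive definite. We give a short, elementary proof. Near the solution the gradient is linearized without error, and one inequality then yields both the quadratic estimate and the acceptance of the unit step. The proof gives an explicit rate constant, and it remains valid when positive definiteness is weakened to linear independence of the active constraints. We also include a proof that accumulation points are optimal, which needs neither assumption.

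**Keywords** Polyhedral projection · Safe screening · Proximal Newton method · Unit stepsize · Quadratic convergence

## 1 Introduction

Given $y\in\mathbb R^n$, we study the projection problem

$$\min\Big\{P(x):=\tfrac12\|x-y\|^2:\ l\le Ax\le u,\ x\in\mathcal X\Big\}.\tag{1.1}$$

Here $0\ne A\in\mathbb R^{m\times n}$ has rows $A_j^T$, the bounds $l<u$ are finite, and $\mathcal X=\{x:\underline b\le x\le\bar b\}$, where $\underline b<\bar b$ may have infinite entries. We assume that (1.1) is feasible and write $x^*$ for its solution. Vector norms are Euclidean, and $L:=\|A\|_2^2$.

### 1.1 The Dual Problem and Earlier Work

The dual of (1.1) is the minimization over $\mathbb R^m$ of $D:=f+\psi$, where

$$f(\lambda):=\max_{x\in\mathcal X}\{\lambda^TAx-P(x)\},\qquad \psi(\lambda):=\sum_{j=1}^m\max\{-l_j\lambda_j,\,-u_j\lambda_j\}.$$

Both functions are finite and convex. The maximum defining $f$ is attained at the projection $x(\lambda):=\Pi_{\mathcal X}(y+A^T\lambda)$, and $\nabla f(\lambda)=Ax(\lambda)$ is $L$-Lipschitz. Hence

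$$f(\lambda+h)\le f(\lambda)+\nabla f(\lambda)^Th+\tfrac L2\|h\|^2.\tag{1.2}$$

By duality for linearly constrained convex programs [13, Sect. 28], the set $\Lambda$ of minimizers of $D$ is nonempty, and each $\lambda^*\in\Lambda$ satisfies

$$D(\lambda^*)=-P(x^*),\qquad x(\lambda^*)=x^*,\qquad -\nabla f(\lambda^*)=-Ax^*\in\partial\psi(\lambda^*).\tag{1.3}$$

We also use two textbook facts [1]. The proximal map of a closed proper convex function $g$ is nonexpansive, and the minimizers of $f+g$ are the fixed points of $\lambda\mapsto\operatorname{Prox}_g(\lambda-\nabla f(\lambda))$.

Hager and Zhang [7] solve the dual by first-order and active set methods. Wang, Shen, Zhang and Yang [15] combine proximal Newton steps [10], gap safe screening [11] and the nonmonotone line search of [16] into a method called PSNA-DGASS. They prove that its accumulation points are optimal [15, Theorem 4.1]. Their main result is its local quadratic convergence under positive definiteness of the generalized Hessians [15, Theorem 4.2]. The proof of the latter adds four lemmas to the global theorem. These draw on scaled proximal maps, the error bound of [7], the error bound theory of [3], and second-order expansions of functions with semismooth gradients [5].

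We know of no other proof of that theorem. Pötzl, Schiela and Jaap [12] and Lee and Wright [9] obtain fast convergence of proximal Newton methods in more general settings, with different globalization strategies. Ding, Feng and Li [2] treat degenerate projection problems with a different Newton method.

### 1.2 Contributions

We reprove both theorems on PSNA-DGASS using only the facts listed above. The simplification lies in the local theorem, whose four lemmas are replaced by the single inequality (3.7). If the current error is $t$, this inequality shows that a full step has error $O(t^2)$ and objective gap $O(t^4)$. The current gap is at least a multiple of $t^2$, so the line search test reduces to comparing orders of magnitude. The local argument does not use the global theorem, and it allows the screening set to change at any iteration. It also works under linear independence of the active constraints (Corollary 3.1). This condition allows $m>n$, which the hypothesis of [15] excludes.

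Several ingredients are known. Exact local linearization of polyhedral projections appears in Han and Sun [8]; see also [2, Lemma 1]. The same phenomenon underlies the finite termination results of [6, 14]. Testing the subproblem's optimality condition at a solution is standard [9, 12], and proving unit step acceptance by expanding about the solution is the approach of Facchinei [4]. Our screening lemma and global argument are condensed forms of those in [15]. What we add is the joint use of exact linearization and the nonsmooth remainder (3.1) in Lemma 3.2.

### 1.3 Organization

Section 2 describes the screening rule. Section 3 states the algorithm and proves the convergence results. Section 4 concludes.

## 2 Safe Sign Constraints

The Duality-Gap-Active-Set strategy (DGASS) takes a dual point $\lambda$ and a point $\bar x$ feasible for (1.1), and sets $\rho:=\sqrt{2(P(\bar x)+D(\lambda))}$. It then imposes on the dual variable $\mu$ the constraints

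$$\mu_j\ge0\ \text{ if }\ A_j^T\bar x+\rho\|A_j\|<u_j,\qquad \mu_j\le0\ \text{ if }\ A_j^T\bar x-\rho\|A_j\|>l_j.\tag{2.1}$$

Constraints are never removed. Let $\mathcal Q_k$ be the closed convex set defined by those imposed before iteration $k$, with $\mathcal Q_0=\mathbb R^m$. Let $\psi_k$ equal $\psi$ on $\mathcal Q_k$ and $+\infty$ elsewhere. How $\bar x$ is constructed will not matter.

**Lemma 2.1** *Every $\mathcal Q_k$ contains $\Lambda$, so $\Lambda$ is the set of minimizers of $f+\psi_k$. The sets $\mathcal Q_k$ are eventually constant.*

***Proof*** Strong convexity of $P$ and (1.3) give $\frac12\|\bar x-x^*\|^2\le P(\bar x)-P(x^*)\le\frac12\rho^2$. The first test in (2.1) therefore implies $A_j^Tx^*<u_j$. For $\lambda^*\in\Lambda$, the inclusion in (1.3) shows that $\lambda_j^*<0$ would force $A_j^Tx^*=u_j$. Hence $\lambda_j^*\ge0$. The second test is symmetric. Finally, only $2m$ different constraints can be imposed. □

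## 3 The Proximal Semismooth Newton Algorithm with Screening

### 3.1 Exact Linearization

The generalized Hessians used in [15] form the compact set

$$\mathcal V(\lambda):=\{A\operatorname{Diag}(v)A^T\},$$

where $v_i=1$ if $[y+A^T\lambda]_i\in(\underline b_i,\bar b_i)$, $v_i=0$ if this number lies outside $[\underline b_i,\bar b_i]$, and $v_i\in[0,1]$ is arbitrary if it is an endpoint. Each $V\in\mathcal V(\lambda)$ satisfies $0\preceq V\preceq LI$.

Fix $\lambda^*\in\Lambda$ and define

$$\phi(\lambda):=\psi(\lambda)-\psi(\lambda^*)+\nabla f(\lambda^*)^T(\lambda-\lambda^*).\tag{3.1}$$

By (1.3), $\phi\ge0$ on $\mathbb R^m$.

**Lemma 3.1** *There is $\delta_0\in(0,1]$ such that, if $e:=\lambda-\lambda^*$ has $\|e\|\le\delta_0$ and $V\in\mathcal V(\lambda)$, then $V\in\mathcal V(\lambda^*)$ and*

$$\nabla f(\lambda)=\nabla f(\lambda^*)+Ve,\qquad D(\lambda)-D(\lambda^*)=\phi(\lambda)+\tfrac12e^TVe.\tag{3.2}$$

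***Proof*** Write $w=y+A^T\lambda^*$, $h=A^Te$ and $V=A\operatorname{Diag}(v)A^T$. Choose $\delta_0$ so small that, for each $i$, the segment from $w_i$ to $w_i+h_i$ contains no endpoint of $[\underline b_i,\bar b_i]$ except possibly $w_i$. If $h_i\ne0$, the projection onto $[\underline b_i,\bar b_i]$ is affine on this segment with slope $v_i$, and this slope is also admissible at $w_i$. If $h_i=0$, the same two statements are trivial. Thus $V\in\mathcal V(\lambda^*)$ and

$$\nabla f(\lambda^*+se)=\nabla f(\lambda^*)+sVe\qquad(0\le s\le1).$$

Taking $s=1$ gives the first identity. Multiplying by $e^T$ and integrating in $s$ gives the second. □

### 3.2 The Algorithm

The following is Algorithm 2 of [15] in our notation.

**Algorithm 1 (PSNA-DGASS)** Choose $\xi\in(0,\frac12)$, $\sigma,\zeta,\varepsilon_0\in(0,1)$, an integer $p\ge1$ and $\lambda^0\in\mathbb R^m$. Set $R_0=D(\lambda^0)$ and $q_0=0$. For $k=0,1,\dots$:

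1. Compute $r_k=\|\lambda^k-\operatorname{Prox}_{\psi_k}(\lambda^k-\nabla f(\lambda^k))\|$. Stop if $r_k=0$, that is, if $\lambda^k\in\Lambda$.
2. Choose $V_k\in\mathcal V(\lambda^k)$, and set $\theta_k=\min(\varepsilon_0,r_k)$ and $H_k=V_k+\theta_kI$. Compute
$$d^k=\operatorname*{argmin}_d\big\{\nabla f(\lambda^k)^Td+\tfrac12d^TH_kd+\psi_k(\lambda^k+d)\big\},\qquad \Delta_k=(d^k)^TH_kd^k.$$
3. Let $\alpha_k$ be the first $\alpha\in\{1,\sigma,\sigma^2,\dots\}$ for which $\lambda^k+\alpha d^k\in\mathcal Q_k$ and $D(\lambda^k+\alpha d^k)\le R_k-\xi\alpha\Delta_k$. Set $\lambda^{k+1}=\lambda^k+\alpha_kd^k$.
4. Set $q_{k+1}=\zeta q_k+1$ and $R_{k+1}=(\zeta q_kR_k+D(\lambda^{k+1}))/q_{k+1}$.
5. If $p$ divides $k+1$, apply (2.1) at $\lambda^{k+1}$ to obtain $\mathcal Q_{k+1}$. Otherwise set $\mathcal Q_{k+1}=\mathcal Q_k$.

***Remark 3.1*** Screening may leave $\lambda^k$ outside $\mathcal Q_k$, and then short steps may lie outside $\mathcal Q_k$ too. We show that Step 3 terminates if $\lambda^k\in\mathcal Q_k$. Under the hypothesis of the local theorem, it also terminates whenever $\lambda^k$ is near $\lambda^*$. For arbitrary starting points our statements concern, as in [15], sequences that the algorithm does generate.

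### 3.3 Convergence Analysis

The optimality condition of Step 2 says that $\lambda^k+d^k\in\mathcal Q_k$ and

$$\psi(\lambda^k+d^k)-\psi(\mu)+\big(\nabla f(\lambda^k)+H_kd^k\big)^T(\lambda^k+d^k-\mu)\le0\qquad\text{for all }\mu\in\mathcal Q_k.\tag{3.3}$$

Next, $R_{k+1}$ is a convex combination of $R_k$ and $D(\lambda^{k+1})$, in which the latter has weight $1/q_{k+1}\ge1-\zeta$. Step 3 therefore gives

$$D(\lambda^{k+1})\le R_{k+1}\le R_k-(1-\zeta)\xi\alpha_k\Delta_k.\tag{3.4}$$

In particular, $D(\lambda^k)\le R_k\le D(\lambda^0)$ for every $k$.

**Theorem 3.1** *Every accumulation point of an infinite sequence $\{\lambda^k\}$ generated by Algorithm 1 belongs to $\Lambda$.*

***Proof*** For large $k$ the set $\mathcal Q_k$ is constant, and so it contains $\lambda^k$. Whenever $\lambda^k\in\mathcal Q_k$, we may take $\mu=\lambda^k$ in (3.3). With (1.2) and convexity of $\psi$, this gives

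$$D(\lambda^k+\alpha d^k)\le D(\lambda^k)-\alpha\Delta_k+\tfrac L2\alpha^2\|d^k\|^2\qquad(0<\alpha\le1).\tag{3.5}$$

Since $\Delta_k\ge\theta_k\|d^k\|^2$, every trial step $\alpha\le\theta_k/L$ is accepted. Hence $\alpha_k\ge\min(1,\sigma\theta_k/L)$.

Suppose that a subsequence converges to $\bar\lambda\notin\Lambda$. Along it, $r_k$ has a positive limit by continuity, so $\theta_k$ and $\alpha_k$ stay away from zero. As $R_k$ is bounded below, (3.4) gives $\alpha_k\Delta_k\to0$. Thus $d^k\to0$ along the subsequence. The matrices $H_k$ are bounded, so convexity of $f$ and the limit of (3.3) with $\mu=\lambda^*$ yield

$$D(\bar\lambda)-D(\lambda^*)\le\psi(\bar\lambda)-\psi(\lambda^*)+\nabla f(\bar\lambda)^T(\bar\lambda-\lambda^*)\le0,$$

a contradiction. □

For the local analysis, suppose that every matrix in $\mathcal V(\lambda^*)$ is positive definite. By compactness there is $c>0$ with

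$$V\succeq cI\qquad\text{for all }V\in\mathcal V(\lambda^*).\tag{3.6}$$

Put $C:=(L+2)/c$. The next lemma contains the whole local argument.

**Lemma 3.2** *Under (3.6), there is $\delta\in(0,\delta_0]$, independent of $k$ and $\mathcal Q_k$, with the following property. If Step 2 is reached with $\|\lambda^k-\lambda^*\|\le\delta$, then $\alpha_k=1$ and $\|\lambda^{k+1}-\lambda^*\|\le C\|\lambda^k-\lambda^*\|^2$.*

***Proof*** Drop the index $k$, and write

$$\lambda^+=\lambda+d,\qquad e=\lambda-\lambda^*,\qquad e_+=\lambda^+-\lambda^*,\qquad t=\|e\|\le\delta_0.$$

Constants in $O(\cdot)$ depend only on $L$ and $c$. The map $\operatorname{Prox}_{\psi_k}\circ(I-\nabla f)$ is $(L+1)$-Lipschitz and fixes $\lambda^*$, so $\theta\le r\le(L+2)t$.

By (3.2) and $d=e_+-e$, we have $\nabla f(\lambda)+Hd=\nabla f(\lambda^*)+He_+-\theta e$. Thus (3.3) with $\mu=\lambda^*$ reads

$$\boxed{\ \phi(\lambda^+)+e_+^THe_+\le\theta\,e^Te_+.\ }\tag{3.7}$$

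Both terms on the left are nonnegative, and the second is at least $c\|e_+\|^2$. The right side is at most $\theta t\|e_+\|$. Therefore

$$\|e_+\|\le\theta t/c\le Ct^2,\qquad\phi(\lambda^+)=O(t^4).$$

It remains to check the line search test. By (1.2), (3.2) and the definition of $\Delta$, respectively,

$$\begin{aligned}
D(\lambda^+)-D(\lambda^*)&\le\phi(\lambda^+)+\tfrac L2\|e_+\|^2=O(t^4),\\
D(\lambda)-D(\lambda^*)&=\phi(\lambda)+\tfrac12e^TVe,\\
\Delta&=(e_+-e)^T(V+\theta I)(e_+-e)=e^TVe+O(t^3).
\end{aligned}$$

Consequently,

$$D(\lambda)-D(\lambda^+)-\xi\Delta\ \ge\ \phi(\lambda)+(\tfrac12-\xi)e^TVe-O(t^3)\ \ge\ (\tfrac12-\xi)ct^2-O(t^3).\tag{3.8}$$

This is nonnegative for small $t$. Since $D(\lambda)\le R$ and $\lambda^+\in\mathcal Q_k$, the unit step is accepted. □

Part (a) of the following theorem contains [15, Theorem 4.2].

**Theorem 3.2** *Let $\lambda^*\in\Lambda$, and assume that every matrix in $\mathcal V(\lambda^*)$ is positive definite. Then $\Lambda=\{\lambda^*\}$, and the following hold.*

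*(a) If $\lambda^0$ is sufficiently close to $\lambda^*$, then Algorithm 1 is well defined and either stops at $\lambda^*$ or converges to it. At every iteration,*

$$\alpha_k=1\qquad\text{and}\qquad\|\lambda^{k+1}-\lambda^*\|\le\frac{L+2}{c}\,\|\lambda^k-\lambda^*\|^2.\tag{3.9}$$

*(b) For any $\lambda^0$, every infinite sequence generated by Algorithm 1 converges to $\lambda^*$ and satisfies (3.9) for all large $k$.*

***Proof*** By (3.2) and (3.6),

$$D(\lambda)-D(\lambda^*)\ge\tfrac c2\|\lambda-\lambda^*\|^2\qquad\text{if }\|\lambda-\lambda^*\|\le\delta_0.\tag{3.10}$$

Since $D$ is convex, it follows that $\lambda^*$ is its only minimizer and that its level sets are bounded.

Decrease $\delta$ in Lemma 3.2 so that $C\delta\le\frac12$. Once an iterate is within $\delta$ of $\lambda^*$, every subsequent step satisfies (3.9) and at least halves the error. This proves (a).

In (b), the sequence is bounded because $D(\lambda^k)\le D(\lambda^0)$. By Theorem 3.1 it accumulates at $\lambda^*$, so some iterate is within $\delta$ of $\lambda^*$. □

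The nonnegative term $\phi$ also permits a weaker hypothesis. Let

$$J=\{j:A_j^Tx^*\in\{l_j,u_j\}\},\qquad F=\{i:\underline b_i<x_i^*<\bar b_i\}.$$

Write $A_F$ for the submatrix of $A$ with columns in $F$, and $A_{JF}$ for its rows in $J$. The matrix $A_FA_F^T$ is the least element of $\mathcal V(\lambda^*)$, so (3.6) requires all $m$ rows of $A_F$ to be independent. In fact only the active rows matter.

**Corollary 3.1** *Suppose that the rows of $A_{JF}$ are linearly independent, or equivalently that the gradients of the constraints of (1.1) active at $x^*$ are linearly independent. Then the conclusions of Theorem 3.2 hold for some $c>0$.*

***Proof*** The function $\phi$ is a sum of nonnegative functions of one coordinate each. For $j\notin J$, (1.3) gives $\lambda_j^*=0$, and the $j$th summand is at least $\gamma|\lambda_j|$. Here $\gamma>0$ is any lower bound on the slacks of the inactive rows. For $\|h\|\le1$ and $V\in\mathcal V(\lambda^*)$, it follows that

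$$\phi(\lambda^*+h)+h^TVh\ \ge\ \gamma\sum_{j\notin J}h_j^2+\|A_F^Th\|^2\ \ge\ c\|h\|^2\tag{3.11}$$

for some $c>0$, because the rank assumption makes the middle quadratic form positive definite.

Condition (3.6) was used in three places, and (3.11) replaces it in each. Since $H\succeq\theta I$, inequality (3.7) gives $\|e_+\|\le t\le1$. By (3.11), its left side is then again at least $c\|e_+\|^2$. The last inequality in (3.8) and the bound (3.10) follow from (3.11) with $h=e$ and $\phi\ge0$. □

***Remark 3.2*** The proof of Theorem 3.1 also covers the proximal gradient variant [15, Theorem 3.1]. That method computes $d$ as in Step 2 with $H=I/\beta$ and tests the full step. If the test fails, it multiplies $\beta$ by $\sigma$ and recomputes $d$. The first trial value of $\beta$ lies in a fixed compact subinterval of $(0,\infty)$. Once $\lambda^k\in\mathcal Q_k$, inequality (3.5) with $\alpha=1$ shows that every $\beta\le1/L$ is accepted. Thus $H_k$ and $H_k^{-1}$ are bounded, (3.4) gives $d^k\to0$, and the same passage to the limit applies.

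## 4 Conclusion

Near a dual solution, the subproblem's optimality condition becomes inequality (3.7), which controls the error and the nonsmooth part of the objective together. This proves the quadratic convergence theorem of [15] and extends it to problems whose active constraints are linearly independent. Inexact subproblem solutions are not treated here, and we claim no rate when the active constraints are dependent.
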